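\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm,algpseudocode,tikz}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\target}{\mathcal{E}^*}

\begin{document}

\title{One Lemma for the Expohedron: Short Proofs for Pareto-optimal
Fairness-Utility Amortizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the trade-off between utility and fairness of exposure when $n$
items are ranked repeatedly. Kletti, Renders and Loiseau treated it with two
$O(n^2\log n)$ algorithms on a polytope called the expohedron. One writes a
feasible exposure vector as a mixture of at most $n$ rankings. The other
computes the whole Pareto front.

We derive both results from one elementary lemma on prefix sums. The key is a
choice of vertex: if the exposures are reversed between consecutive tight
prefix sums, then moving away from the resulting vertex never reorders the
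items. Each step then has a closed form, and both algorithms are exact and run
in time $O(n^2)$. The proofs rely on no outside result.
\end{abstract}

\maketitle

\section{Introduction}

A search engine that always sorts by relevance can give very different
visibility to items of nearly equal merit. When a query is repeated, the engine
can even this out by varying the ranking \cite{biega,singh}. It must then
decide which average exposures to aim for, and which rankings to mix in order
to reach them.

Kletti, Renders and Loiseau \cite{krl} answer both questions in the
\emph{expohedron}, the convex hull of the exposure vectors of all rankings.
Their Theorem~2 decomposes any point of this polytope into at most $n$
vertices. Their Theorem~3 finds the Pareto front of utility and unfairness.
Both take time $O(n^2\log n)$.

Their decomposition follows the method of Gr\"otschel, Lov\'asz and Schrijver
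(GLS) \cite{gls}: take a vertex of the current face, move away from it until a
smaller face is met, and repeat. They take the vertex ordered like the current
point. Moving away from that vertex can reorder the coordinates, so they locate
the exit point by bisection, with a sort and a majorization test at every
probe. The analysis rests on Rado's theorem \cite{rado} and on a description of
the faces, and it treats the number of probes as a constant.

In this paper we take the vertex of the face that is ordered the
\emph{opposite} way. The coordinates then stay sorted, so only $n-1$
inequalities matter and the exit point is given by the smallest of at most
$n-1$ ratios. Our contributions are the following.
\begin{enumerate}
\item We isolate one step (Lemma~\ref{lem:step}) that serves both algorithms.
\item We obtain the decomposition by iterating this step
(Theorem~\ref{th:dec}). We need no bisection, no re-sorting, no theory of faces
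and no appeal to the theorems of Rado or Carath\'eodory. Rado's theorem comes
out as a consequence.
\item We obtain the Pareto front by iterating the same step in another
direction (Theorem~\ref{th:pareto}). The curve is the one described in
\cite{krl}, where optimality is argued within each successive face. One
summation by parts proves it optimal over the whole polytope.
\end{enumerate}
The hypotheses and the guarantees on the output are those of \cite{krl}, and
ties are allowed everywhere. The running time drops to $O(n^2)$.

\section{Related work}

\paragraph{The expohedron}
The closest work is \cite{krl}. We borrow from it the use of the GLS method,
the notion of split, the Pareto curve itself, and the ratio formula
\eqref{eq:t}, which is applied there to the Pareto curve only. Its sequel
\cite{dbn} handles another exposure model in time $O(n^3)$, again by bisection.
Mai et al.\ \cite{mai} reuse the decomposition for group fairness.

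\paragraph{Decompositions}
The classical route to Rado's theorem is a chain of $n-1$ transfers \cite{hlp},
whose direct expansion has up to $2^{n-1}$ terms. Zhan \cite{zhan} showed that
$n$ is the sharp number of terms. Quadratic algorithms were given by Yasutake
et al.\ \cite{yasutake} for the standard permutohedron, and by Hoeksma, Manthey
and Uetz \cite{hoeksma} for the single machine scheduling polytope. Reversing
blocks of a permutation already occurs in that line of work. There it expresses
the centre of a face as the midpoint of two vertices, which requires a central
symmetry that expohedra generally lack. Suehiro et al.\ \cite{suehiro} give
quadratic algorithms for online prediction over base polytopes of
cardinality-based submodular functions, which are expohedra.

\paragraph{Preemptive scheduling}
Mixing rankings amounts to scheduling jobs preemptively on machines of
different speeds. A decomposition into $n$ rankings can be extracted from the
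algorithm of Gonzalez and Sahni \cite{gonzalez}; see also the simpler treatment
by Ebenlendr and Sgall \cite{ebenlendr}. We therefore do not claim the
quadratic bound for decomposition as new. That route maintains virtual machines
with piecewise constant speeds, solves for a time at which to splice two of
them, and proves that the remaining instance is feasible. The rankings are then
read off the finished schedule. Our algorithm maintains one vector and one
weight, and its lemma also serves for the Pareto curve.

\paragraph{Projections}
A single Pareto-optimal point is a Euclidean projection onto the expohedron,
and such projections reduce to isotonic regression \cite{negrinho,blondel}.
Gupta, Mortagy and Pokutta \cite{gupta} trace the projection of a half-line
onto a general polytope, where the curve may have to leave a face it has
entered. We need neither tool. The summation by parts in
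Section~\ref{sec:pareto} is the standard optimality argument for the greedy
algorithm of Edmonds \cite{edmonds}.

\section{Model and problem statement}

\paragraph{Setting}
We call a vector \emph{sorted} if its entries are non-increasing. There are $n$
items, with relevances $\rho\in\R^n$. Rank $k$ provides exposure $\gamma_k$,
where $\gamma\in\R^n$ is sorted. A ranking gives the items a permutation of
$\gamma$. The expected exposures of distributions over rankings form the
expohedron
\[
\Pi=\operatorname{Conv}\{\text{permutations of }\gamma\}.
\]
Running times count arithmetic operations and comparisons.

\paragraph{Utility and unfairness}
Given a target exposure $\target$, the utility and the unfairness of $y\in\Pi$
are
\[
U(y)=\rho^\top y,\qquad F(y)=\|y-\target\|_2 .
\]
As in \cite{krl}, we assume that $\target\in\Pi$ and that a more relevant item
never has a smaller target. After sorting the pairs $(\rho_i,\target_i)$
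lexicographically, we may thus suppose that $\rho$ and $\target$ are both
sorted.

\paragraph{Objective}
A point $p$ \emph{dominates} $y$ if $U(p)\ge U(y)$ and $F(p)\le F(y)$, with at
least one strict inequality. The \emph{Pareto front} is the set of points of
$\Pi$ that no point of $\Pi$ dominates. We want to compute this set. We also
want a \emph{Carath\'eodory decomposition} of any given point of $\Pi$, that
is, an expression of it as a convex combination of at most $n$ permutations of
$\gamma$.

\section{The expohedron and its decomposition}

\subsection{A property of the expohedron}

\paragraph{Prefix sums}
We write $G_k,X_k,Y_k,P_k,D_k$ for the sums of the first $k$ entries of
$\gamma,x,y,p,d$. These sums are zero for $k=0$. Every $y\in\Pi$ satisfies
\begin{equation}\label{eq:prefix}
Y_k\le G_k\quad(k<n),\qquad Y_n=G_n,
\end{equation}
because every permutation of $\gamma$ does. Let $C$ be the set of all sorted
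vectors that satisfy \eqref{eq:prefix}. We do not assume that $C\subseteq\Pi$.

\paragraph{Splits and blocks}
A \emph{split} of $x\in C$ is an index $k\in\{1,\dots,n\}$ with $X_k=G_k$. In
particular $n$ is a split. Cutting $1,\dots,n$ after every split gives
intervals, the \emph{blocks} of $x$. On each block, $x$ and $\gamma$ have the
same sum.

\begin{lem}\label{lem:step}
Let $x\in C$. Let $d\ne0$ be non-increasing with sum zero on each block of $x$.
Then
\begin{equation}\label{eq:t}
t=t(x,d):=\min\left\{\frac{G_k-X_k}{D_k}\;:\;D_k>0\right\}
\end{equation}
is well defined and positive. Every point of the segment $[x,x+td]$ lies in $C$
and keeps all the splits of $x$. The endpoint $x+td$ has at least one more
split.
\end{lem}

\begin{proof}
We have $D_k=0$ at every split of $x$, and $D_k>0$ at the first index of any
block on which $d$ is not identically zero. So \eqref{eq:t} is the minimum of a
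non-empty set of positive numbers.

Let $y=x+sd$ with $0\le s\le t$. Since $Y_k=X_k+sD_k$, the point $y$ satisfies
\eqref{eq:prefix}, with equality at the splits of $x$. For $s=t$, equality also
holds at an index attaining the minimum.

It remains to see that $y$ is sorted. Inside a block this holds because $x$ and
$d$ are non-increasing. Across a split $k<n$, it holds because $Y_k=G_k$ and
\eqref{eq:prefix} give
\[
y_k=G_k-Y_{k-1}\ge\gamma_k\ge\gamma_{k+1}\ge Y_{k+1}-G_k=y_{k+1}.\qedhere
\]
\end{proof}

We call the move from $x$ to $x+td$ a \emph{step}. Computing the blocks and
making a step takes time $O(n)$. The number of splits lies between $1$ and $n$,
so \emph{at most $n-1$ steps can be made in a row}.

\subsection{Carath\'eodory decomposition}

Algorithm~\ref{alg:dec} is the GLS method with the vertex that reverses
$\gamma$ inside each block. The corresponding ranking lists the blocks from
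first to last, and the items of each block backwards.

\begin{algorithm}
\caption{Decomposition by block reversals.}\label{alg:dec}
\begin{algorithmic}[1]
\Procedure{Decompose}{$x\in C$}
\State $w\gets1$
\Loop
  \State $v\gets\gamma$ reversed inside each block of $x$
  \State \textbf{if} $v=x$ \textbf{then} output $v$ with weight $w$ and stop
  \State $t\gets t(x,x-v)$
  \State output $v$ with weight $wt/(1+t)$
  \State $x\gets x+t(x-v)$, \quad $w\gets w/(1+t)$
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th:dec}
Algorithm~\ref{alg:dec} writes any $x\in C$ as a convex combination of at most
$n$ permutations of $\gamma$, in time $O(n^2)$. Hence $C\subseteq\Pi$, and a
Carath\'eodory decomposition of any point of $\Pi$ can be found in time
$O(n^2)$.
\end{theo}

\begin{proof}
On each block, $x$ is non-increasing, $v$ is non-decreasing, and their sums
agree. So unless $v=x$, Lemma~\ref{lem:step} applies to $d=x-v$. The next point
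$x'=x+t(x-v)$ satisfies
\[
x=\frac{t}{1+t}\,v+\frac{1}{1+t}\,x',
\]
and the algorithm shares the weight $w$ of $x$ between $v$ and $x'$ in these
proportions. It stops after at most $n-1$ steps, having output one permutation
per step and a final one.

Finally, any point of $\Pi$ lies in $C$ once the items are relabelled so as to
sort it. Sorting once and restoring the labels in the output take time
$O(n^2)$.
\end{proof}

For example, take $\gamma=(5,1,0)$ and $x=(2,2,2)$, as in
Figure~\ref{fig:walks}. The first step moves away from $(0,1,5)$ and reaches
$(\frac{10}{3},\frac83,0)$, where $2$ becomes a split. The second moves away
from $(1,5,0)$ and reaches $\gamma$. The output is
\[
(2,2,2)=\tfrac25\,(0,1,5)+\tfrac14\,(1,5,0)+\tfrac7{20}\,(5,1,0).
\]

\begin{figure}
\centering
\begin{tikzpicture}[x={(-0.866cm,-0.5cm)},y={(0.866cm,-0.5cm)},
                    z={(0cm,1cm)},scale=0.36]
\fill[black!15] (2,2,2)--(3,3,0)--(5,1,0)--(5,0.5,0.5)--cycle;
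\draw (5,1,0)--(1,5,0)--(0,5,1)--(0,1,5)--(1,0,5)--(5,0,1)--cycle;
\draw[red,dashed] (0,1,5)--(2,2,2);
\draw[red,very thick,->] (2,2,2)--(3.333,2.667,0)--(5,1,0);
\node[above] at (0,1,5) {\footnotesize$(0,1,5)$};
\node[below] at (1,5,0) {\footnotesize$(1,5,0)$};
\node[below] at (5,1,0) {\footnotesize$\gamma$};
\node[right] at (2,2,2) {\footnotesize$x$};
\end{tikzpicture}\hfill
\begin{tikzpicture}[x={(-0.866cm,-0.5cm)},y={(0.866cm,-0.5cm)},
                    z={(0cm,1cm)},scale=0.36]
\fill[black!15] (2,2,2)--(3,3,0)--(5,1,0)--(5,0.5,0.5)--cycle;
\draw (5,1,0)--(1,5,0)--(0,5,1)--(0,1,5)--(1,0,5)--(5,0,1)--cycle;
\draw[blue,very thick,->] (2,2,2)--(4,2,0)--(5,1,0);
\node[below] at (5,1,0) {\footnotesize$\gamma$};
\node[right] at (2,2,2) {\footnotesize$\target$};
\end{tikzpicture}
\caption{The expohedron of $\gamma=(5,1,0)$, with $C$ shaded. Left: the
decomposition of $x=(2,2,2)$. Right: the Pareto curve for $\target=(2,2,2)$ and
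$\rho=(1,\frac12,0)$, with a corner at $(4,2,0)$. Neither path leaves $C$.}
\Description{Two hexagons, each with a path of two segments inside the shaded
region of sorted points.}
\label{fig:walks}
\end{figure}

\section{Tracing the Pareto curve}\label{sec:pareto}

We now start at $\target\in C$ and step in the direction $\rho-\bar\rho$, where
$\bar\rho$ replaces each entry of $\rho$ by the mean over its block. This
direction is the orthogonal projection of $\rho$ onto the directions that keep
the current splits. Algorithm~\ref{alg:pareto} is therefore the procedure
described in \cite[Section~5]{krl}, with the projection in closed
form.\footnote{The pseudocode of \cite{krl} updates the projection one split at
a time. For that update to be the orthogonal projection, its coefficient $\psi$
should be read as the ratio of the lengths of the two new blocks.}

\begin{algorithm}
\caption{The Pareto curve by block means.}\label{alg:pareto}
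\begin{algorithmic}[1]
\Procedure{Pareto}{$\target\in C$, sorted $\rho$}
\State $x^{(0)}\gets\target$
\For{$j=0,1,2,\dots$}
  \State $\bar\rho^{(j)}\gets\rho$ averaged over each block of $x^{(j)}$
  \State $d\gets\rho-\bar\rho^{(j)}$
  \State \textbf{if} $d=0$ \textbf{then return} $x^{(0)},\dots,x^{(j)}$
  \State $x^{(j+1)}\gets x^{(j)}+t(x^{(j)},d)\,d$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th:pareto}
Algorithm~\ref{alg:pareto} returns at most $n$ points in time $O(n^2)$. The
polygonal curve through these points is exactly the Pareto front.
\end{theo}

\begin{proof}
On each block, $d$ is non-increasing with sum zero, so Lemma~\ref{lem:step}
applies until $d=0$. This gives the two bounds. It also shows that the curve
lies in $C\subseteq\Pi$ and never loses a split.

Let $y\in\Pi$, and let $p$ be a point of the curve at or after $x^{(j)}$.
Summation by parts, with $Y_n=P_n$, gives
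\begin{equation}\label{eq:abel}
(\bar\rho^{(j)})^\top(y-p)
=\sum_{k<n}\bigl(\bar\rho^{(j)}_k-\bar\rho^{(j)}_{k+1}\bigr)(Y_k-P_k)\le0 .
\end{equation}
Indeed, $\bar\rho^{(j)}$ is sorted because $\rho$ is, and it drops only at
splits $k$ of $x^{(j)}$, where $P_k=G_k\ge Y_k$.

By construction, $p-\target$ is a non-negative combination of the directions
$\rho-\bar\rho^{(j)}$ followed up to $p$. If $U(y)\ge U(p)$, then by
\eqref{eq:abel} each of these has a non-negative inner product with $y-p$, and
so does $p-\target$. Expanding $\|(y-p)+(p-\target)\|_2^2$ yields
\begin{equation}\label{eq:gap}
U(y)\ge U(p)\;\Longrightarrow\;F(y)^2\ge F(p)^2+\|y-p\|_2^2 .
\end{equation}
Hence no point of the curve is dominated.

Conversely, let $y\in\Pi$ lie off the curve. If $U(y)<U(\target)$, then
$\target$ dominates $y$. Suppose that $U(y)\ge U(\target)$. At the last point
of the curve we have $\bar\rho^{(j)}=\rho$, so by \eqref{eq:abel} that point
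has utility at least $U(y)$. By continuity, some point $p$ of the curve has
$U(p)=U(y)$. By \eqref{eq:gap}, this point dominates $y$.
\end{proof}

\section{Conclusion}

Both theorems of \cite{krl} come from one step: add to a sorted point a vector
that is non-increasing with sum zero on each block, until a new prefix sum
becomes tight. The direction $x-v$ gives the decomposition, and the direction
$\rho-\bar\rho$ gives the Pareto front. We leave open whether a similar choice
of vertex removes the bisection for the exposure model of \cite{dbn}.

\end{document}
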